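# How to Teach AIξ: Error Bounds for Supervised Learning under Every Universal Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hutter argued in 2000, without proof, that the reinforcement learner AIξ discovers by itself how to use labelled examples, at a cost that does not grow with the complexity of what is taught. We prove this for every universal prior and every geometric discount, provided the teacher marks answers in blank cycles and pauses for about $\log^2 j$ blank cycles after the $j$-th error. The data may be arbitrary, even incomputable. If a program of length $l$ misjudges the set of right answers to $E$ questions, AIξ makes $O(2^l(E+1)^2\log^2(E+2))$ errors, with a constant independent of the environment. If right answers are unique and are revealed after errors, it makes $O(L^3\log^2L)$ errors, where $L=l+E+2$. In Hutter's original protocol, both bounds hold for normalized $\xi$ with horizon one, and both fail for every unnormalized $\xi$ on suitable inputs. The pauses have to be blank: over an infinite alphabet, data sent during them can keep a discounted AIξ from ever earning credit, under some universal prior.

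## 1 Introduction

**Learning from examples:** The AIξ model [Hut00] maximizes expected credit under a universal prior $\xi$. Nothing in its definition mentions examples or labels. Section 8 of [Hut00] argues that it nevertheless learns a relation $R$ from examples, and needs credit only for a remaining task of complexity $O(1)$, which is to find out what the examples are for. If so, supervised learning emerges from reinforcement learning and need not be built in.

Three difficulties stand in the way of a proof. The usual bounds depend on the complexity $K(\mu)$ of the environment, which includes that of $R$ and of the source of the examples. Convergence of $\xi$ to $\mu$ says nothing about answers the agent has not tried. Finally, some universal priors make a far-sighted AIξ keep to a bad policy forever [LH15a].

**Main idea:** We compare $\xi$ with a modification of itself, rather than with $\mu$. The modification copies $\xi$ on the data, so the data cost it nothing. With a small probability it replaces the teacher's mark by the forecast of a given learning program.

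Since $\xi$ dominates the modification, it must give the program's answer some chance of success. AIξ chooses another answer only if it expects about as much from it. If that answer is wrong, a blank pause refutes the expectation, and the modification gains on $\xi$. Universality limits how much it can gain. The agent itself is unchanged: it is not told the protocol, and none of its actions is forced.

**Contents:** *Section 2* defines the agent and the teacher. *Section 3* proves the inequality behind all our upper bounds.

*Section 4:* With this teacher and any geometric discount, the errors of AIξ are bounded in terms of the length and the errors of any learning program. If the program makes no errors, AIξ loses $O(1)$ cycles, however complex $R$ is.

*Section 5:* If right answers are unique and errors are corrected, the dependence on program length falls from exponential to polynomial. We also show that the exponent of $E$ cannot be lowered below 2.

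*Section 6* treats the protocol of [Hut00], where credit and data arrive together. *Section 7* shows why the pauses grow and why they are blank. *Sections 8 and 9* contain limitations and conclusions.

**History & References:** For horizon one, [Hut00] bounds the errors of AIξ on a computable sequence $z$ by $2^{K(z)+O(1)}$. Orseau [Ors10] showed that AIξ can stop exploring too early. Leike and Hutter [LH15a] constructed priors under which it fails in very simple environments.

The closest positive results concern passive prediction. Lattimore, Hutter and Gavane [LHG11] proved that normalized Solomonoff induction eventually predicts a computable subpattern of an arbitrary sequence. Bauwens and Kuznetsov [BK26] give quantitative bounds for this problem and for online classification. A passive predictor does not plan, and does not have to judge the consequences of answers it never gives.

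Overriding the credit inside a copy of $\xi$ is a device used in [LH15a] and by Ebtekar and Cohen [EC26]. The performance bound of [EC26] concerns an agent that hands control to a mentor, and depends on the prior weight of the environment. Our Lemma 1 is a local form of the standard conversion of enumerable functions into semimeasures [ZL70; Hut00, Section 4]. Section 5 uses the weights of the Weighted Majority algorithm [LW94].

## 2 The AIξ Model and its Teacher

**Strings and semimeasures:** The output alphabet $Y$ and input alphabet $X$ are decidable sets, finite or infinite. Each input $x$ carries a credit $c(x)\in\{0,1\}$. A *history* is a string $h=y_1x_1\ldots y_kx_k$, and $\epsilon$ is the empty history. Logarithms are binary. *Enumerable* means computably approximable from below.

A *chronological semimeasure* is a function $\rho\ge0$ on histories with
$$\rho(\epsilon)\le1,\qquad \sum_x\rho(hyx)\le\rho(h)\quad\text{for all }h,y.$$
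A *universal prior* $\xi$ is an enumerable chronological semimeasure that dominates every other one up to a positive constant factor. We use no further property of $\xi$.

**The AIξ model:** Fix a discount $\gamma\in[0,1)$. The case $\gamma=0$ is horizon one. The optimal expected discounted credit after $h$ is $W(h)/\xi(h)$, where $0\le W(h)\le\xi(h)$ and
$$W(hy)=\sum_x\big[(1-\gamma)c(x)\xi(hyx)+\gamma W(hyx)\big],\qquad W(h)=\sup_yW(hy).\tag{1}$$
This is the recursive form of the model with exponential damping [Hut00, LH15b].

AIξ outputs a $y$ that maximizes $W(hy)$. For infinite $Y$ there may be no maximizer, so we require only
$$W(hy)\ge\tfrac{1+\gamma}{2}\,W(h).\tag{2}$$
Below, AIξ is any deterministic policy satisfying (2). We put $\beta:=2\gamma/(1+\gamma)<1$.

**The teacher:** Fix two *blank* inputs $\mathbf 0$ and $\mathbf 1$, with credits 0 and 1, and a decidable set of inputs called *questions*. The interaction starts with a data cycle and follows these rules.

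1. In a *data cycle* the teacher sends any input.
2. If that input is a question, the agent's next output is its *answer*. The teacher has a set $R_i\subseteq Y$ of right answers to the $i$-th question.
3. A right answer is marked by the single input $\mathbf 1$.
4. The $j$-th wrong answer, or *error*, is marked by a *pause*. The teacher sends $\mathbf 0$ for $d_j:=\lceil\log(j+1)\rceil^2$ cycles, beginning with the cycle of the answer, whatever the agent outputs.
5. After the marking, data cycles resume.

A history obeying these rules is a *lesson*. Lessons can be recognized and parsed computably. The data, the questions and the sets $R_i$ are arbitrary and may be chosen adversarially. The rules depend on neither $\xi$ nor $\gamma$.

We write $N$ for the number of errors in a lesson. The pauses take at most $N\lceil\log(N+1)\rceil^2$ cycles in total, so a bound on $N$ also bounds the time lost.

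**Learners:** Fix a universal programming language with a decidable prefix-free set of programs. Let $l(p)$ be the length of $p$.

A program $p$ is a *learner* on a lesson if, for every prefix $h$ ending in a question, $p(h,y)\in\{0,1\}$ is defined for all $y$ and the set $P(h):=\{y:p(h,y)=1\}$ is nonempty. It need not halt elsewhere. Let $E$ be the number of questions at which $P(h)\ne R_i$. When both sets are singletons, $E$ is the ordinary number of errors of $p$.

Constants $C$ may depend on $\xi$, $\gamma$, the language and the fixed input format. They never depend on the lesson or on $p$. Upper bounds are proved for all finite lessons, and so hold for infinite ones too.

## 3 Domination along a Single History

**Local conversion into semimeasures:** We will construct a function that obeys the semimeasure inequality along the actual history, but perhaps not elsewhere. This suffices.

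**Lemma 1.** *From any enumerable function $n\ge0$ on histories one can effectively obtain an enumerable chronological semimeasure $\nu$ with $\nu(\epsilon)=\min\{1,n(\epsilon)\}$ such that, for all $h,y$,*
$$\sum_xn(hyx)\le\nu(h)\quad\Longrightarrow\quad\nu(hyx)=n(hyx)\ \text{ for all }x.$$

*Proof.* Fix $h,y$. List the rational increments by which the approximations to the numbers $n(hyx)$, $x\in X$, grow. Lay them end to end as intervals on $[0,\infty)$, each labelled with its $x$. Let $\nu(hyx)$ be the length of the part of $[0,\nu(h))$ labelled $x$.

These lengths sum to at most $\nu(h)$. They are continuous and nondecreasing in $\nu(h)$, so $\nu$ is enumerable by recursion on the length of $h$. If all the intervals fit into $[0,\nu(h))$, nothing is cut off. ∎

**The cost of an error:** Whatever credit the agent expected during a pause is refuted by the pause.

**Lemma 2.** *Suppose AIξ errs at the question $h$, and let $h^+$ be the history at the end of the following pause, of length $d$. Then for every $y^*\in Y$,*
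$$2\,[\xi(h)-\xi(h^+)]\ \ge\ (1-\gamma)\,\xi(hy^*\mathbf 1)-\beta^d\xi(h).$$

*Proof.* Let $h=g_0,g_1,\ldots,g_d=h^+$ be the successive histories, with $g_{t+1}=g_ty_t\mathbf 0$. In the sum (1) for $W(g_ty_t)$, the input $\mathbf 0$ contributes $\gamma W(g_{t+1})$. Every other input $x$ contributes at most $\xi(g_ty_tx)$, and these numbers sum to at most $\xi(g_t)-\xi(g_{t+1})$. By (2),
$$W(g_t)\le2[\xi(g_t)-\xi(g_{t+1})]+\beta W(g_{t+1}).$$
Iteration gives $W(h)\le2[\xi(h)-\xi(h^+)]+\beta^d\xi(h)$. On the other hand, (1) gives $W(h)\ge(1-\gamma)\xi(hy^*\mathbf 1)$. ∎

**Advisers:** An *adviser* is a partial computable function $a$. Given a history $h$ ending in a question and an answer $y$, it returns a *verdict*: $+$ (expected to be right), $-$ (expected to be wrong), or $\circ$ (no opinion).

An adviser is *admissible* on a lesson if two conditions hold. It has a verdict on every answer actually given. Whenever that verdict is $-$, some answer to the same question has verdict $+$.

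Among the answers actually given, let

- $A$ count the wrong ones with verdict $+$,
- $S$ count the right ones with verdict $-$,
- $D$ count the wrong ones with verdict $-$.

So $A+S$ counts the adviser's visible mistakes, and $D$ counts the agent's errors that the adviser foresaw.

**Lemma 3.** *Fix a computable family of advisers $a$ with computable positive rational weights $u_a$, where $\sum_au_a\le1$. There is a constant $C$ with the following property. If $a$ is admissible on a finite lesson of AIξ, and $A+S\le s=2^m$ for an integer $m\ge1$, then*
$$D\le C\,s^2m^2/u_a.$$

The rest of this section is the proof.

**The capital:** For each triple $(a,m,r)$ with integers $m,r\ge1$, put
$$s:=2^m,\qquad\delta:=2^{-r}u_a/m^2.$$
We define a positive rational *capital* $G$ along any lesson. Initially $G=1$. Data cycles leave it unchanged. At the end of a marking it is updated as follows.

| Verdict | Right answer | $j$-th error |
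|---|---|---|
| $+$ | $G$ | $(1-1/s)\,G$ |
| $-$ | $(1-1/s)\,G$ | $(1+\delta G/s^2)\,G$ if $j\ge s^2/\delta$, otherwise $G$ |
| $\circ$ | $G$ | $G$ |

An update by $1-1/s$ is a *loss*. An update by $1+\delta G/s^2$ is a *gain*.

**The modification of ξ:** Put $n(g):=G(g)\xi(g)$ if the lesson $g$ is empty or ends with a data cycle. Otherwise $g$ ends in the marking of an answer $y$ to a question $h$, and we put
$$n(g):=\begin{cases}G(h)\,\xi(g)&\text{if }a(h,y)=\circ,\\[2pt] G(h)\big[(1-\tfrac1s)\xi(g)+\tfrac{\chi}{s}\,\xi(h)\big]&\text{otherwise.}\end{cases}\tag{3}$$
Here $\chi=1$ if the mark agrees with the verdict (right for $+$, wrong for $-$), and $\chi=0$ otherwise. Put $n(g):=0$ if $g$ is not a lesson or if $a$ diverges on one of its answers. Then $n$ is enumerable, uniformly in $(a,m,r)$.

Consider the inequality
$$\sum_xn(gyx)\le n(g).\tag{4}$$

- If $g$ ends in a question, (4) holds for all $y$. Only $\mathbf 0$ and $\mathbf 1$ contribute, and at most one of them has $\chi=1$.
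- If $g$ is inside an unfinished pause, (4) holds for all $y$. Only $\mathbf 0$ contributes, and $\xi$ does not increase.
- If the next cycle is a data cycle, (4) holds for all $y$ provided that
$$n(g)\ge G(g)\xi(g).\tag{5}$$

Comparing (3) with the table, and using $\xi(h)\ge\xi(g)$, shows that (5) can fail only directly after a gain. At the end $h^+$ of such a pause we have
$$n(h^+)=G(h)\big[\xi(h^+)+\tfrac1s(\xi(h)-\xi(h^+))\big].$$
So (5) holds there too if
$$\xi(h)-\xi(h^+)\ge\frac{\delta\,G(h)}{s}\,\xi(h).\tag{6}$$

**The choice of constants:** Let $\nu_{amr}$ be obtained from $n$ by Lemma 1. The mixture of all $\nu_{amr}$ with weights $u_a/(4m^2r^2)$ is an enumerable chronological semimeasure. Hence there is $c_0>0$ such that, for all triples,
$$\xi\ge w\,\nu_{amr},\qquad w:=\frac{c_0u_a}{m^2r^2}.\tag{7}$$
Now fix $r$ so large that
$$4\delta\le(1-\gamma)w\qquad\text{and}\qquad\beta^{d_j}\le1/j\ \text{ for all }j\ge2^r.\tag{8}$$
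The first condition reads $4r^22^{-r}\le(1-\gamma)c_0$. The second can be met because $d_j/\log j\to\infty$. Neither involves $a$ or $m$.

**Induction along the lesson:** Take $a$, $m$ and a lesson as in Lemma 3, and write $\nu=\nu_{amr}$. There are at most $s$ losses, so throughout the lesson
$$G\ge(1-1/s)^s\ge\tfrac14.$$

We show that $\nu=n$ on every prefix of the lesson. This is true at $\epsilon$. By Lemma 1 and the discussion of (4), it remains to prove (6) at each gain. In doing so we may assume $\nu(h)=n(h)=G\xi(h)$ at the question $h$ concerned, where $G=G(h)$.

By admissibility some answer $y^*$ has verdict $+$. Inequality (4) holds for $h$ and $y^*$, although this answer was not given. Lemma 1 therefore yields $\nu(hy^*\mathbf 1)=n(hy^*\mathbf 1)\ge G\xi(h)/s$. By (7) and (8),
$$(1-\gamma)\,\xi(hy^*\mathbf 1)\ge\frac{4\delta G}{s}\,\xi(h).$$
The error has a number $j\ge s^2/\delta\ge2^r$. Since $s\ge2$ and $G\ge\frac14$,
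$$\beta^{d_j}\le\frac1j\le\frac{\delta}{s^2}\le\frac{2\delta G}{s}.$$
Lemma 2 now gives (6), which completes the induction. Inequality (6) also shows that $\delta G/s\le1$ at each gain.

**Counting the gains:** A gain lowers $1/G$ by
$$\frac{\delta/s^2}{1+\delta G/s^2}\ge\frac{\delta}{2s^2}.$$
Let $t$ be the number of losses so far. The positive quantity $(1-1/s)^t/G$ starts at 1. It is unchanged by a loss, and falls by at least $\delta/(8s^2)$ at a gain. So there are at most $8s^2/\delta$ gains.

Every error counted by $D$ produces a gain, except for those with $j<s^2/\delta$ and possibly one whose pause is unfinished. Therefore
$$D\le10\,s^2/\delta=10\cdot2^r\,s^2m^2/u_a.$$
This proves Lemma 3. ∎

## 4 Supervised Learning by Examples (EX)

**Learners as advisers:** Give each program $p$ the weight $2^{-l(p)}$. Read its outputs 1 and 0 as the verdicts $+$ and $-$. A learner is then an admissible adviser.

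An answer counted by $A$ lies in $P(h)\setminus R_i$, and one counted by $S$ lies in $R_i\setminus P(h)$. Hence $A+S\le E$. Also $N=A+D$. Lemma 3, with $s$ the least power of two that is at least $\max\{E,2\}$, proves the following.

**Theorem 1 (Main theorem).** *For every universal prior $\xi$ and every $\gamma\in[0,1)$ there is a constant $C$ such that, on every lesson of AIξ and for every learner $p$ on it,*
$$N\le C\,2^{l(p)}\,(E+1)^2\log^2(E+2).$$

**Applications/Examples:** Let $R$ be a function. The teacher presents examples $(z,R(z))$ and questions $(z,?)$, chosen in any way. In each of the following cases one fixed program has $E=0$. The errors of AIξ, and the cycles lost to pauses, are then bounded independently of $R$ and of the inputs.

- *Recall.* Every question has appeared earlier as an example. The learner looks it up. Here $R$ may be incomputable.
- *Interpolation.* $R$ is a polynomial with natural coefficients, and more than $\deg R$ distinct examples precede the first question. The learner interpolates. The degree and the coefficients are unrestricted.
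- *Any computable function determined by the examples.* Fix a computable length bound $\ell(h)$, such as a number announced in the data. Suppose that at each question $R$ has a program of length at most $\ell(h)$. Suppose also that every program within this bound which reproduces the examples and halts on $z$ outputs $R(z)$. The learner dovetails these programs and uses the first that fits and halts.

The last case makes the claim of [Hut00] precise: once the examples determine the answers, the remaining cost is $O(1)$.

## 5 Learning from Corrections

**The exponential factor:** If $Y$ is large, Theorem 1 must depend exponentially on $l(p)$. When the right answer is a fixed unknown string of $l$ bits and no examples are shown, any deterministic agent makes $2^l-1$ errors in the worst case [Hut00, Section 4].

Call a lesson *corrected* if every question has exactly one right answer $v_i$, and the first input after each pause displays that answer in a fixed computable format. The right answers to all earlier questions can then be computed from the history.

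**Theorem 2.** *For every universal prior $\xi$ and every $\gamma\in[0,1)$ there is a constant $C$ such that, on every corrected lesson of AIξ and for every learner $p$ on it,*
$$N\le C\,L^3\log^2L,\qquad L:=l(p)+E+2.$$

In particular, AIξ learns any computable function with a number of errors polynomial in its program length, whatever the questions are and even if $Y$ is infinite.

The weighted majority of all programs is not computable, so it cannot serve as an adviser. We will show that $O(\log L)$ bits of advice suffice to compute it on a long stretch of the lesson.

**The vote of all programs:** Let $h_1,h_2,\ldots$ be the histories ending in the answered questions. The *guess* of a program $q$ at $h$ is found by evaluating $q(h,y)$ for increasing $y$ until the value 1 appears. It may be undefined.

Give $q$ the weight
$$w_i(q):=2^{-l(q)-(\text{number of wrong guesses at }h_1,\ldots,h_i)}$$
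if its first $i$ guesses are defined, and weight 0 otherwise. Put
$$M_i:=\sum_qw_i(q),\qquad B_i(y):=\sum_{q\text{ guesses }y\text{ at }h_i}w_{i-1}(q).$$
The vote $B_i(y)$ is enumerable from $h_i$ and $y$. The numbers $M_i$ are nonincreasing. They lie in $[2^{-L},1]$, by the contribution of $p$ and Kraft's inequality. Since a wrong guess halves a weight,
$$\sum_yB_i(y)\le M_{i-1},\qquad M_i\le\tfrac12\big(M_{i-1}+B_i(v_i)\big).\tag{9}$$

**Levels:** Define the *level* $t_i$ by $(3/4)^{t_i+1}<M_i\le(3/4)^{t_i}$. Let $b=2^k$ be the least power of two that is at least $3L$. The levels are nondecreasing and lie in $\{0,\ldots,b-1\}$, so they change fewer than $b$ times.

If $t_{i-1}=t_i=t$, then (9) gives
$$B_i(v_i)\ge2M_i-M_{i-1}>\tfrac12(3/4)^t\ge\tfrac12M_{i-1}.$$
So $v_i$ is the only answer whose vote exceeds $\frac12(3/4)^t$. Given $t$, it can be found by enumeration.

**The advisers:** For integers $k,\kappa\ge1$ put $b=2^k$ and $\Lambda:=2^\kappa k^2b^2$. Let *block* $e$ consist of the questions asked while the number of earlier errors lies in $[e\Lambda,(e+1)\Lambda)$.

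For $e,t\in\{0,\ldots,b-1\}$, the adviser $(k,\kappa,e,t)$ has verdict $\circ$ outside block $e$. Inside it, the adviser searches for an answer whose vote exceeds $\frac12(3/4)^t$. It gives $+$ to the first one found and $-$ to all others. Its weight is
$$u:=\frac1{4\kappa^2k^2b^2}.$$
These weights sum to at most 1. Let $C'$ be the constant of Lemma 3 for this family, and fix $\kappa$ with $2^\kappa>16C'\kappa^2$.

Take $b=2^k$ as in the previous paragraph, and suppose $N\ge b\Lambda$. Each of the blocks $0,\ldots,b-1$ then contains exactly $\Lambda$ errors. In at least one of them the level does not change. The adviser for that block and level is admissible, with $A=S=0$ and $D=\Lambda$. Lemma 3 with $s=2$ gives
$$2^\kappa k^2b^2\le16\,C'\kappa^2k^2b^2,$$
a contradiction. Hence $N<b\Lambda=2^\kappa k^2b^3$. Since $b<6L$, Theorem 2 follows. ∎

**A lower bound on the exponents:** The exponent of $E$ cannot be lowered below 2 in either theorem. The cause is incomplete learning of the kind described by Rothschild [Rot74].

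**Proposition 1.** *Let $\xi$ be any universal prior, $\gamma=0$ and $Y=\{0,1\}$. For every $t\ge1$ there is a corrected lesson of AIξ on which the constant learner $P(h)=\{0\}$ has $E=O(t^22^t)$, while $N\ge4^t-E$.*

*Proof.* Let $\mu$ be a teacher who keeps asking questions and correcting errors. It always marks the answer 0 as wrong, and marks the answer 1 as right with probability $2^{-t}$. It is computable from $t$, so $\xi\ge w\mu$ with $w=c_1/t^2$.

Along the run of AIξ in $\mu$, the ratio $\xi/\mu$ is a nonnegative supermartingale starting at a value at most 1. If AIξ answers 0 at $h$, then (2) gives
$$\sum_{x:\,c(x)=1}\xi(h0x)\ge\tfrac12\,\xi(h1\mathbf 1)\ge w\,2^{-t-1}\mu(h).$$
The next input is surely $\mathbf 0$, so the ratio falls by at least $w2^{-t-1}$. The expected number of answers 0 is therefore at most $2^{t+1}/w$.

Among the first $4^t$ questions, the expected number of right answers is at most $2^t$. The learner is wrong exactly when AIξ answers 0 or answers rightly. So some run has $E\le2^{t+1}/w+2^t$, and on it $N\ge4^t-E$. ∎

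## 6 The Original Protocol

In the protocol of [Hut00] every output is an answer. Its credit arrives together with the next piece of data, and there are no pauses. We therefore count every history as a question. "Corrected" now means that right answers are unique and that the input reporting an error displays the right answer.

**Normalized ξ:** For $i\in\{0,1\}$ write $\xi^i(h,y):=\sum_{x:\,c(x)=i}\xi(hyx)$. With Solomonoff's normalization and horizon one, the agent maximizes
$$\frac{\xi^1(h,y)}{\xi^0(h,y)+\xi^1(h,y)}.\tag{10}$$
We allow any output that attains half the supremum.

**Theorem 3.** *For every universal prior, the bounds of Theorems 1 and 2 hold for the agent (10) in the original protocol, the second on corrected histories.*

*Proof.* Both bounds were derived from Lemma 3, so it suffices to prove that lemma here. Update $G$ after every cycle by the same table, omitting the condition on $j$. Put $n(g):=G(g)\xi(g)$, except that $G(h)\xi^0(h,y)/s$ is added to $n(hy\mathbf 1)$ when $y$ has verdict $+$. Define $\nu$ and $w$ as in (7), and choose $r$ so that $4\delta\le w$.

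Write $G=G(h)$. For the verdicts $+$ and $\circ$,
$$\sum_xn(hyx)=G\,(\xi^0+\xi^1)\le n(h).$$
For the verdict $-$ the sum is
$$G\big[(1-1/s)\xi^1+(1+\delta G/s^2)\xi^0\big],$$
which is at most $n(h)$ if $\xi^1\ge(\delta G/s)\xi^0$.

Assume inductively that $\nu(h)=n(h)$, and let the actual answer have verdict $-$. Some $y^*$ has verdict $+$. For it, Lemma 1 and (7) give
$$\xi^1(h,y^*)\ge wG\big[\xi^1(h,y^*)+\xi^0(h,y^*)/s\big].$$
So (10) is at least $wG/s$ for $y^*$, and at least $2\delta G/s$ for the actual answer. This gives the required inequality, and also $\delta G/s\le1$. The induction continues, and the gains are counted as before. ∎

**Unnormalized ξ:** The agent (1) earns nothing from the mass of $\xi$ that predicts no further input. Suitable data can make this defect large just after the right answer. The search in the next proof follows [LHG11] and [LV08, Exercise 4.5.6].

**Proposition 2.** *Let $\xi$ be any universal prior, $\gamma\in[0,1)$ and $0,1\in Y$. Let the right answer always be 0. Suppose the teacher marks it by either of two inputs $x_0\ne x_1$, each of which carries credit 1 and poses the next question. Then the teacher can make the agent (1), (2) err infinitely often, with or without pauses and corrections.*

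*Proof.* It suffices to force one error after any history $h$ ending in a question. For a binary string $\sigma=\sigma_1\ldots\sigma_k$ put $h_\sigma:=h\,0x_{\sigma_1}\ldots0x_{\sigma_k}$.

Consider the function that equals $\xi$ on all prefixes of the $h_\sigma$, equals $\xi(h_\sigma)$ at $h_\sigma1\mathbf 1$, and is zero elsewhere. It is an enumerable chronological semimeasure. Hence $W(h_\sigma)\ge c_2\,\xi(h_\sigma)$ for some $c_2>0$ and all $\sigma$.

Given $t\ge1$, start with the empty $\sigma$. Wait for a bit $b$ with
$$\sum_{x\ne x_b}\xi(h_\sigma0x)>2^{-t},$$
append it to $\sigma$, and repeat. Each step lowers $\xi(h_\sigma)$ by more than $2^{-t}$, so there is a last string $\sigma$. Neither bit qualifies for it, whence
$$W(h_\sigma0)\le\sum_x\xi(h_\sigma0x)\le2^{1-t}.$$

The indicator function of the prefixes of this $h_\sigma$ is a chronological semimeasure, enumerable uniformly in $t$. Therefore $\xi(h_\sigma)\ge c_3/t^2$. For large $t$ we get $W(h_\sigma0)<\frac12W(h_\sigma)$. If the teacher follows $\sigma$, AIξ errs at $h_\sigma$ or earlier. ∎

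## 7 The Choice of the Pauses

**Why the pauses grow:** Theorem 7 of [LH15a] states the following for finite alphabets. Given a computable policy, a universal mixture and $\varepsilon>0$, there is another universal mixture under which the policy's action is uniquely optimal at every consistent history where its original value exceeds $\varepsilon$.

Let $\gamma>0$, and let a computable deterministic teacher repeat one question with pauses of constant length. A policy that errs on every second question earns credit at bounded intervals. By domination its value stays bounded away from zero. So under some universal prior, AIξ follows this policy forever.

**Why the pauses are blank:** One might hope that withholding credit is enough. Over an infinite alphabet it is not.

**Theorem 4.** *Let $\gamma\in(0,1)$ and $0,1\in Y$. Let $x(k,n)$ be a computable family of inputs with credit 0, injective in $n\in\mathbb N$ for each $k$. There are a universal prior $\xi$ and a sequence $\omega$ such that AIξ outputs 0 in every cycle when its inputs are $x(1,\omega_1),x(2,\omega_2),\ldots$*

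To apply this, let the right answer always be 1, and fix any computable schedule of pauses. Let $x(k,n)$ be a question if one is due in cycle $k$ after only wrong answers, and other data otherwise. Then AIξ never earns credit, although a constant learner has $E=0$.

The prior we construct makes AIξ believe that one more cycle of waiting will probably bring an input after which the output 1 pays. Such an input never comes. The construction is an allocation game in the style of Gács [Gác83].

**Lemma 4.** *Let $\alpha$ be an enumerable semimeasure on $\mathbb N^*$. There are an enumerable function $\rho$ such that $\rho/6$ is a semimeasure, a computably enumerable set $Z\subseteq\mathbb N^*$, and an infinite sequence $\omega$, such that every prefix $\sigma$ of $\omega$ satisfies*
$$\sigma\notin Z,\qquad\alpha(\sigma)\le\rho(\sigma)\le2\sum_{n:\,\sigma n\in Z}\rho(\sigma n).$$

*Proof.* Put $\tau_0:=1$ and $\tau_k:=2^{-k-2}\tau_{k-1}$. We make deposits at strings. At any time $\rho(\sigma)$ is the total deposited at $\sigma$ and its extensions.

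To *open* a string $\sigma$ means to deposit $\tau_{|\sigma|}$ at $\sigma0$ and put $\sigma0$ into $Z$. We call $\sigma$ the *owner* of this deposit. A string that is later *closed* also enters $Z$.

Begin by opening the empty string. The open strings will always form a path from it. At stage $t$, let $\alpha_t$ be the current approximation to $\alpha$. Call a nonempty open string $\sigma$ *overrun* if $\alpha_t(\sigma)>\rho(\sigma)$, and *full* if $\rho(\sigma)>\tau_{|\sigma|-1}$. Then take two steps.

1. If some string is overrun or full, close the shortest one together with its open extensions. Call it the *cause* of these closures.
2. Open a previously unused child $\sigma n$, with $n\ge1$, of the longest open string $\sigma$.

Nothing further is ever deposited below a closed string.

Let $T$ be the total deposited at some time. We divide it according to the owners.

- Owners that are still open account for at most $\sum_k\tau_k\le2$.
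- Owners closed by an overrun cause have their deposits below the minimal overrun causes. These are pairwise incomparable and satisfy $\rho\le\alpha$. They account for at most 1.
- Owners closed by a full cause $\sigma$ of length $k$ account for at most $2\tau_k<2^{-k-1}\rho(\sigma)$. Summing over $\sigma$ and over $k\ge1$ gives at most $T/2$.

Thus $T\le3+T/2$, so $T\le6$.

The empty string stays open forever. If $\sigma$ stays open forever, it has an open child at the end of every later stage. Each child opened costs $\tau_{|\sigma|+1}$, so only finitely many are opened, and the last stays open forever. This defines $\omega$.

A nonempty prefix $\sigma$ of $\omega$ is never overrun or full. In the limit, therefore, $\alpha(\sigma)\le\rho(\sigma)\le\tau_{|\sigma|-1}$. The first inequality also holds for the empty string, since $\tau_0=1$.

Finally, let $\sigma$ be any prefix of $\omega$. No deposit sits at $\sigma$ itself. Its permanently open child has mass at most $\tau_{|\sigma|}=\rho(\sigma0)$, and all its other children of positive mass lie in $Z$. This gives the remaining inequality. ∎

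*Proof of Theorem 4.* For $\sigma\in\mathbb N^*$, let $h_\sigma$ be the history with all outputs 0 and inputs $x(k,\sigma_k)$. Take any universal prior $\xi_0$ and apply Lemma 4 to $\alpha(\sigma):=\xi_0(h_\sigma)>0$.

Define $\lambda(h_\sigma):=\rho(\sigma)/6$ for all $\sigma$, and $\lambda(h_\sigma1\mathbf 1):=\rho(\sigma)/6$ for $\sigma\in Z$. Let $\lambda$ vanish elsewhere. It is an enumerable chronological semimeasure. For a rational $\eta$ with $0<\eta<\gamma(1-\gamma)/48$, the prior $\xi:=\frac12\lambda+\eta\xi_0$ is universal.

Let $\sigma$ be a prefix of $\omega$. Since $\sigma\notin Z$, every output $y\ne0$ has
$$W(h_\sigma y)\le\eta\,\alpha(\sigma)\le\eta\,\rho(\sigma).$$
On the other hand,
$$W(h_\sigma0)\ge\gamma(1-\gamma)\sum_{n:\,\sigma n\in Z}\frac{\rho(\sigma n)}{12}\ge\frac{\gamma(1-\gamma)}{24}\,\rho(\sigma)>2\eta\,\rho(\sigma).$$
By (2), AIξ outputs 0. ∎

## 8 Outlook & Discussion

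**Limitations and open questions:**

- Theorems 1 and 2 cover geometric discounting, including horizon one. We prove nothing for longer moving horizons or for horizons that grow with time.
- The constants depend on the prior and may be very large.
- The bounds are informative only when the learner errs rarely. Proposition 1 shows that, at horizon one, this is a property of the agent and not of the proof.
- The best exponent in Theorem 2 lies between 2 and 3. We do not know its value.
- Proposition 2 uses adversarial questions. It does not decide whether the unnormalized agent with horizon one has an $O(1)$ bound in the original protocol when the inputs are independent and identically distributed.
- Theorem 4 uses an infinite input alphabet and a specially constructed prior. We do not know whether either is needed.

## 9 Conclusions

With a teacher who marks in blank cycles and pauses after errors, AIξ learns to learn from examples under every universal prior and every geometric discount. Its errors are bounded by the length and the errors of any learning program, and polynomially so when answers are unique and corrected. The complexity of the environment does not enter.

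The proof never uses convergence of $\xi$ to a true distribution, and no such distribution has to exist. It rests on the fact that $\xi$ dominates enumerable modifications of itself wherever they behave like semimeasures.

## Literature

[BK26] B. Bauwens and G. Kuznetsov. Solomonoff induction of selected bits and online classification. arXiv:2610.18632, 2026.

[EC26] A. Ebtekar and M. K. Cohen. Golden Handcuffs make safer AI agents. arXiv:2604.13609, 2026.

[Gác83] P. Gács. On the relation between descriptional complexity and algorithmic probability. *Theoretical Computer Science* 22, 1983.

[Hut00] M. Hutter. A theory of universal artificial intelligence based on algorithmic complexity. arXiv:cs/0004001, 2000.

[LH15a] J. Leike and M. Hutter. Bad universal priors and notions of optimality. arXiv:1510.04931, 2015.

[LH15b] J. Leike and M. Hutter. On the computability of AIXI. arXiv:1510.05572, 2015.

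[LHG11] T. Lattimore, M. Hutter and V. Gavane. Universal prediction of selected bits. arXiv:1107.5531, 2011.

[LV08] M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications.* 3rd edition, Springer, 2008.

[LW94] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation* 108, 1994.

[Ors10] L. Orseau. Optimality issues of universal greedy agents with static priors. *Algorithmic Learning Theory*, 2010.

[Rot74] M. Rothschild. A two-armed bandit theory of market pricing. *Journal of Economic Theory* 9, 1974.

[ZL70] A. K. Zvonkin and L. A. Levin. The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms. *Russian Mathematical Surveys* 25, 1970.
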